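# The computational price of truncation for losses with finite moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computational cost of the truncation method for convex losses with a bounded $p$-th moment. One draw from the Gibbs posterior of the truncated loss reaches accuracy $\epsilon$ and confidence $1-\beta$ with $O(\epsilon^{-p/(p-1)}(D+\log\frac1\beta))$ samples, where $D$ is the relative entropy of the comparator from the prior. Truncation, however, destroys convexity. The paper determines, up to constants and for every $p>1$, the sample complexity of learners that instead make $N$ calls to convex minimization or to Gibbs sampling with a convex potential. The confidence term is multiplied by $\Lambda/\log\Lambda$, where $\Lambda=e+D/\log N$. Moreover, for symmetric convex bodies in $\mathbb R^d$, with the moment bounded on twice the body and $p\le2$, the paper shows that the optimal factor is $1+(d/\log N)^{1/p}$ up to logarithms. For $p=2$ and $\beta=e^{-d}$, the sample complexity is thus $\tilde\Theta(d^{3/2}/\epsilon^2)$ with polynomially many calls and $\tilde\Theta(d/\epsilon^2)$ without that restriction. Finally, the lower bound is extended to losses with a bounded variance on the Euclidean ball. All lower bounds are unconditional.

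## I. Introduction

Let $S=(Z_1,\dots,Z_n)$ be a training set of independent instances with a common unknown distribution. A learning algorithm maps $S$ to a hypothesis $W$. The quality of a hypothesis $w$ is measured by its population risk $\mathcal R(w)=\mathbb E\,\ell(w,Z)$.

In this paper, the hypothesis class $\mathcal W\subset\mathbb R^d$ is a convex body, and the loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ is convex in its first argument. The loss may have heavy tails. After scaling, we assume that for some $p>1$,
$$\mathbb E\,\ell(w,Z)^p\le1\quad\text{for all }w\in\mathcal W.\tag{1}$$

We write $q=p/(p-1)$, $r=\min\{p,2\}$ and $t=\log(1/\beta)$. The constants $c,C$, and those implicit in $\asymp$, depend only on $p$. Throughout, $\beta\le1/5$ and $\epsilon\le c$.

### A. PAC-Bayesian bounds and their computation

PAC-Bayesian bounds [3], [4] control the risk in terms of the relative entropy from a prior $\mathbb Q$ on $\mathcal W$. Alquier [2] applied them to unbounded losses by truncating the loss. Rodríguez-Gálvez, Rivasplata, Thobaben and Skoglund [1] showed that, under (1), this gives the rate $((D+t)/n)^{(p-1)/p}$ up to logarithms, where $D$ is the relative entropy. They also observed that their bounds are optimized by a Gibbs posterior of the truncated empirical risk. In this rate the complexity and the confidence are *added*, as they are for bounded losses.

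Using this result requires sampling that posterior. For a log-concave prior, the ordinary Gibbs posterior is log-concave and can be sampled in polynomial time [11]. The truncated one need not be log-concave. Other methods for heavy tails also rely on non-convex operations [7]–[10]. The classical convex alternative is to learn on about $t$ disjoint parts of the data and combine the results [12], [13]. This *multiplies* the complexity by the confidence.

For mean estimation in the Euclidean norm, Hopkins [14] obtained the additive rate in polynomial time. Cherapanamjeri et al. [15] treated general norms in time polynomial in $1/\beta$. They also asked whether heavy-tailed regression and covariance estimation have a tradeoff between computation and error at high confidence, and gave evidence from low-degree tests. Hopkins and Li [16] gave conditional hardness results for robust mean estimation. For convex optimization, sharp high-probability rates have been studied under moment conditions on the gradient noise [17]. We are not aware of earlier work that determines the tradeoff under (1).

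### B. Contributions

We count the convex problems that a learner solves over the hypothesis class, and leave all other computation free. Our contributions are:

- We find the sample complexity of PAC-Bayesian learning with $N$ convex calls, up to constants and for every $p>1$ (Theorem 1). With polynomially many calls, $D+t$ becomes $D+Dt/\log^2D$.
- We give an algorithm for symmetric bodies that replaces the product $dt$ by about $d^{1/r}t$ in polynomial time, and by about $(d/\log N)^{1/r}t$ with $N$ calls. For $p\le2$, this whole tradeoff is optimal up to logarithms (Theorem 2).
- We show that the gap persists for losses with a bounded variance on the Euclidean ball, in the usual first-order model (Theorem 3).

## II. The truncation method

Fix $\alpha\in(0,1]$ and set
$$s=\alpha^{-1/p},\qquad \Delta=s\alpha=\alpha^{1/q},\qquad \lambda=\frac1{8s}.$$
For $x\ge0$, let $x^-=\min\{x,s\}$. Let $(\gamma,\kappa)=(0,1)$ if $p\le2$ and $(\gamma,\kappa)=(1/8,2)$ if $p>2$. In the upper bounds, $1/\alpha$ is an integer of order $\epsilon^{-q}$, chosen so that $\Delta$ is a small enough multiple of $\epsilon$.

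The arguments of this section are standard. We include them in the form needed later.

**Lemma 1.** *Let $X\ge0$ have mean $\mu$ and $\mathbb EX^p\le1$. Then*
$$\log\mathbb E\,e^{\pm\lambda(X^--\mu)}\le\lambda(\gamma\mu+2\Delta).$$
*Hence, for $m$ independent copies, each of the two inequalities $\pm(\frac1m\sum_iX_i^--\mu)\le\gamma\mu+10\Delta$ fails with probability at most $e^{-\alpha m}$.*

*Proof.* We have $0\le\mu-\mathbb EX^-\le s^{1-p}=\Delta$. Also, $\mathbb E(X^-)^2$ is at most $s\Delta$ if $p\le2$, and at most $s\mu$ for every $p$. Apply $e^x\le1+x+x^2$ for $|x|\le1$, and then Chernoff's bound. ∎

For a potential $F$, let $\mathbb Q^F$ be the distribution proportional to $e^{-F}\,\mathrm d\mathbb Q$. The next lemma is a single-draw bound in the style of [4]–[6].

**Lemma 2.** *Let $F$ be a data-dependent potential with $F\ge\lambda\sum_{i\le m}\ell^-(\cdot,Z_i)$, and let $W\sim\mathbb Q^F$. If $\mathrm{KL}(\rho\|\mathbb Q)\le\alpha m$, then with probability at least $1-e^{-\alpha m}$,*
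$$(1-\gamma)\mathcal R(W)\le\frac1{\lambda m}\int F\,\mathrm d\rho+18\Delta.$$

*Proof.* Let $h(w)=-\log\mathbb Ee^{-\lambda\ell^-(w,Z)}$ and $V=\int e^{-F}\mathrm d\mathbb Q$. Then
$$\mathbb E[Ve^{mh(W)}]=\mathbb E\int e^{mh-F}\mathrm d\mathbb Q\le1.$$
By Markov's inequality, $mh(W)\le-\log V+\alpha m$ with the stated probability. The Donsker–Varadhan inequality gives $-\log V\le\int F\,\mathrm d\rho+\alpha m$. Lemma 1 gives $h\ge\lambda((1-\gamma)\mathcal R-2\Delta)$. ∎

For $D\ge1$, define the benchmark
$$\mathcal R_D=\inf\Big\{\int\mathcal R\,\mathrm d\rho:\ \mathrm{KL}(\rho\|\mathbb Q)\le D\Big\}.$$
The learner's goal is
$$\mathbb P\big[\mathcal R(W)\le\kappa\mathcal R_D+\epsilon\big]\ge1-\beta.\tag{2}$$
For $p\le2$, this is an excess risk guarantee. For $p>2$, the leading factor permits rates faster than $1/\sqrt n$, as in [1].

Fix $\rho$ with $\mathrm{KL}(\rho\|\mathbb Q)\le D$ and $\mu=\int\mathcal R\,\mathrm d\rho\le\mathcal R_D+\Delta$. Let $X_i=\int\ell(w,Z_i)\,\mathrm d\rho(w)$. By Jensen's inequality, $\mathbb EX_i^p\le1$ and $\int\ell^-(w,Z_i)\,\mathrm d\rho\le X_i^-$. Lemmata 1 and 2 therefore give the following version of the rate in [1].

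**Proposition 1.** *One draw from $\mathbb Q^F$ with $F=\lambda\sum_i\ell^-(\cdot,Z_i)$ achieves (2) as soon as $n\ge C\epsilon^{-q}(D+t)$.*

### A. Convex learners

A *convex learner* knows the loss, the parameters and the training set. It may be randomized and may perform unlimited computation. It accesses $\mathcal W$ and $\mathbb Q$ only through *calls*. In a call, it submits any convex $F:\mathbb R^d\to\mathbb R$ and asks for one of the following:

- a minimizer of $F$ over $\mathcal W$, with ties broken arbitrarily;
- a draw from $\mathbb Q^F$.

Calls can be adaptive, and the output can be any point of $\mathbb R^d$. Our algorithms always output a point of $\mathcal W$.

The model covers empirical risk minimization and Gibbs sampling with any temperature, sample weights, convex regularizer or convex surrogate loss. It also covers any way of selecting or combining their outputs. Since Euclidean projection is a call, it covers every algorithm that accesses $\mathcal W$ through a membership, separation or linear optimization oracle.

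## III. Losses with a bounded moment

Let $n^\star(D,\epsilon,\beta,N)$ be the smallest $n$ for which a convex learner with $N$ calls achieves (2) on all problems satisfying (1), in all dimensions.

**Theorem 1.** *For every $p>1$, all $D\ge1$ and all $N\ge Ct^2$,*
$$n^\star(D,\epsilon,\beta,N)\asymp\epsilon^{-q}\Big(D+t\,\frac{\Lambda}{\log\Lambda}\Big),\qquad\text{where }\Lambda=e+\frac D{\log N}.$$
*The lower bound holds for all $N\ge2$, and already in dimension $O(D^p)$.*

When $N$ is a fixed power of $D$, the sample complexity is of order $\epsilon^{-q}(D+Dt/\log^2D)$. The rate of Proposition 1 is then attainable exactly when $t=O(\log^2D)$. When $t\ge D$, attaining it takes $e^{\Omega(D)}$ convex calls, although one non-convex call suffices. The gap does not shrink as $\epsilon\to0$, and it is present for every finite $p$.

The next two subsections explain the two bounds. The proof is completed in Appendix C.

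### A. Hiding a hypothesis from convex calls

Let $L\ge2$ be an integer and $\delta\le1/4$. Let $B\subset\{1,\dots,d\}$ contain each element independently with probability $1/L$, and let $v=L\mathbf 1_B$. Define
$$K=\Big\{w\in\mathbb R^d:\ \frac1d\sum_{z=1}^d|w_z|^p\le A^p\Big\},\qquad A^p=2^p+\exp(e^{p+1}).$$
For large $L$, the vector $v$ typically lies far outside $K$. Nevertheless, no fixed convex set can separate a substantial part of its distribution from $K$.

**Lemma 3.** *If $d\ge2L^p\log(1/\delta)$, there is a distribution $\mathbb Q_0$ on $K$ such that every convex set $\mathcal C$ satisfies*
$$\mathbb P[v\in\mathcal C]\ge\delta\ \Longrightarrow\ \mathbb Q_0(\mathcal C)\ge\delta^L/2.$$
*In particular, $\mathbb P[v\in\mathcal C]<\delta$ whenever $\mathcal C$ is disjoint from $K$.*

*Proof.* Let $U$ be the average of $L$ independent copies of $v$. By convexity, $\mathbb P[U\in\mathcal C]\ge\delta^L$.

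The coordinates of $U$ are independent $\mathrm{Bin}(L,1/L)$ variables. Put $x=U_1^p/L^{p-1}$, so that $x\le U_1$. From $e^x\le1+xe^x$ we get
$$\mathbb Ee^x\le1+L^{1-p}\,\mathbb Ee^{(p+1)U_1}\le\exp\big(L^{1-p}(A^p-1)\big).$$
Chernoff's bound gives $\mathbb P[U\notin K]\le e^{-d/L^{p-1}}\le\delta^{2L}$. Take $\mathbb Q_0$ to be the law of $U$ given $U\in K$. ∎

We use $v$ as a good hypothesis that has a large loss on the instances in $B$. These instances are very rare. With a small but not negligible probability, the training set contains enough of them to cancel the advantage of $v$. Truncation is hardly affected by this event. A convex learner, by Lemma 3, cannot find $v$ when it occurs.

**Proposition 2.** *Let $N\ge2$, let $L\ge C$ be an integer, and suppose that*
$$d\ge2L^p\log(20N),\qquad D\ge(L+2)\log(20N).$$
*There is a family of problems in $\mathbb R^d$ on which a convex learner with $N$ calls needs*
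$$n\ge c\,\epsilon^{-q}\,t\,L/\log L$$
*to ensure $\mathcal R(W)\le2\mathcal R_D+\epsilon$ with probability $1-\beta$. These are linear regression problems with the absolute loss, in which $\mathcal W$ is symmetric and (1) holds on $2\mathcal W$.*

The proof is in Appendix A. The averaging in Lemma 3 is in the spirit of Maurey's empirical method [18]. Hiding a good hypothesis from an optimization oracle appears in online learning in [19]. Distributions on the vertices of a simplex are used in [20] for lower bounds on affine-equivariant estimators.

### B. A matching convex learner

The optimal learner uses only the ordinary Gibbs posterior. It splits a sample of size $O(D\epsilon^{-q})$ into $2k$ blocks, with $k\asymp\min\{D,\log N\}$, and draws once from the posterior of every union of $k$ blocks. One of these unions avoids the $k$ blocks on which the comparator has the largest loss. The learner repeats this on fresh data and validates all the draws.

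This combines the median-of-means argument [12] with enumeration. A similar use of enumeration gains a logarithmic factor in [21].

### C. The case of a fixed dimension

We now measure complexity by the dimension and drop the prior. We assume that:

- $\mathcal W=-\mathcal W$;
- $\mathbb B\subset\mathcal W\subset d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball (a choice of coordinates);
- (1) holds on $2\mathcal W$.

Let $n_d^\star(\epsilon,\beta,N)$ be the sample complexity of achieving (2) with $N$ minimization calls, where $\mathcal R_D$ is replaced by $\min_{\mathcal W}\mathcal R$.

**Theorem 2.** *Let $\Lambda_d=e+(d/\log N)^{1/p}$. For all $N\ge2$,*
$$n_d^\star(\epsilon,\beta,N)\ge c\,\epsilon^{-q}\Big(d+t\,\frac{\Lambda_d}{\log\Lambda_d}\Big).$$
*For all $N\ge t^2(d/\epsilon)^C$,*
$$n_d^\star(\epsilon,\beta,N)\le C\epsilon^{-q}\bigg(d\log\frac d\epsilon+t\Big(1+\frac{d\log^2(d/\epsilon)}{\log N}\Big)^{1/r}\bigg).$$
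*The learner uses a number of arithmetic operations and of loss and subgradient evaluations that is polynomial in $N$. For $1<p\le2$, the two bounds agree up to factors polylogarithmic in $d/\epsilon$.*

*Sketch of the proof.* The lower bound follows from Proposition 2. For the upper bound, the learner tests, at each iterate, every set of at most $k$ sample subgradients for a large sum. It deletes the samples responsible for a failed test. If it deleted too many, a random signed sum of the offending directions would contradict a uniform tail bound. The remaining samples define an affine function that is large enough at the iterate and small enough at the optimum. The second property needs concentration at one fixed point only, so the data can be reused across iterations. The full proof is in Appendix D. ∎

Filtering gradients is a known technique in robust optimization [22], [23]. The test used here needs only linear optimization over $\mathcal W$, and the parameter $k$ trades calls for samples.

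For $p=2$ and $t=d$, repeating and validating uses $\tilde O(d^2/\epsilon^2)$ samples. Theorem 2 lowers this to $\tilde O(d^{3/2}/\epsilon^2)$, and shows that polynomially many calls cannot do better.

There is also a consequence for sampling. Let $\mathbb Q$ be uniform on $\mathcal W$ and let $w^\star$ minimize the risk. The uniform distribution on $(1-\epsilon)w^\star+\epsilon\mathcal W$ has relative entropy $d\log(1/\epsilon)$ and risk at most $\mathcal R(w^\star)+\epsilon$. So for constant $\epsilon$ and $t=d$, Proposition 1 needs only $O(d)$ samples. By Theorem 2, *sampling the truncated Gibbs posterior requires $e^{\Omega(d)}$ minimization calls, even for a uniform prior on a convex body*.

## IV. Losses with a bounded variance

So far, the hard part of the problem was hidden in the hypothesis class. If only the variance is bounded, which is the second condition studied in [1], it can be moved into the loss.

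In this section, $\mathcal W=\mathbb B$ is known. The learner accesses the loss through first-order queries, each returning the value and a subgradient of $\ell(\cdot,z)$ at a chosen pair $(w,z)$.

**Theorem 3.** *Suppose that a learner makes at most $N$ first-order queries, where $N\ge2$. Suppose it achieves $\mathcal R(W)\le\min_{\mathbb B}\mathcal R+\epsilon$ with probability $1-\beta$ for every non-negative convex loss with $\mathrm{Var}\,\ell(w,Z)\le1$ on $\mathbb B$. Then*
$$n\ge\frac{c\,t}{\epsilon^2}\cdot\frac{\Lambda_d}{\log\Lambda_d},\qquad\text{where }\Lambda_d=e+\sqrt{d/\log N}.$$

The proof is in Appendix E. The hard losses have Lipschitz constants polynomial in $d/\epsilon$. Hence, with unlimited queries, median-of-means on a net learns them from $O((d\log(d/\epsilon)+t)/\epsilon^2)$ samples.

## V. Scope of the results

The lower bounds concern oracle access, and say nothing about learners that are given an explicit description of the problem. The hard prior in Theorem 1 is not log-concave. For uniform priors on convex bodies, the separation is the one given by Theorem 2.

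Theorem 1 is sharp for all $p$, but two questions remain in fixed dimension. For $p>2$, the exponent of $d$ is only located between $1/p$ and $1/2$. We also do not know whether the upper bound of Theorem 2 holds without symmetry, or with (1) assumed on $\mathcal W$ alone.

## Appendix

### A. Proof of Proposition 2

Assume $L\ge20$ and $L^{p-1}\ge2560$. Let $\delta=1/(20N)$, and take $B,v,K,\mathbb Q_0$ from Lemma 3. Set
$$\alpha=(40A\epsilon)^q\le1,\qquad a=\frac{\alpha^{-1/p}}{5A},$$
so that $a\alpha=8\epsilon$.

**The problems.** Let $\mathcal Z=\{0,1,\dots,d\}$ and $\bar w=\frac1d\sum_zw_z$. The loss is
$$\ell(w,0)=0,\qquad\ell(w,z)=a\,|1+w_z-\bar w|\quad(z\ge1).$$

The *reference problem* has class $K$, prior $\mathbb Q_0$, and distribution $P_0(z)=\alpha/d$ for $z\ge1$. The problem indexed by $B$ has
$$\mathcal W_B=\mathrm{conv}(K\cup\{\pm v\}),\qquad\mathbb Q_B=(1-e^{-D})\mathbb Q_0+e^{-D}\,\mathrm{Dirac}(v).$$
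Its distribution is $P_B(z)=L^{1-p}\alpha/d$ for $z\in B$, and $P_B(z)=\alpha/d$ for the other $z\ge1$. In both problems, the remaining mass is at $z=0$. We write $\mathcal R^B$ for the risk under $P_B$.

Call $B$ *regular* if $|\bar v-1|\le1/16$. Since $\mathbb E\bar v=1$ and $\mathrm{Var}\,\bar v\le L/d\le L^{1-p}$, Chebyshev's inequality shows that $B$ is regular with probability at least $0.9$.

Let $B$ be regular, and define $\|w\|_B^p=\alpha^{-1}\sum_{z\ge1}P_B(z)|w_z|^p$. Both $\|w\|_B$ and $|\bar w|$ are at most $A$ on $K$. They are also at most $A$ at $\pm v$, because $\|v\|_B^p=\bar v\le2$. So for $w\in2\mathcal W_B$, Minkowski's inequality gives
$$\big(\mathbb E_{P_B}\ell(w,Z)^p\big)^{1/p}\le a\alpha^{1/p}(1+4A)\le1.$$
The point mass at $v$ has relative entropy at most $D$ from $\mathbb Q_B$. Therefore,
$$\mathcal R_D\le\mathcal R^B(v)\le a\alpha\big(|1-\bar v|+L^{1-p}\bar v\big)\le\epsilon.$$
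The learner thus fails whenever $\mathcal R^B(W)\ge4\epsilon$.

**The calls do not reveal $B$.** Run the learner on the reference problem, and draw $B$ independently of the whole run. We show that the answer to each call $F$ of this run can be coupled with a valid answer for problem $B$, so that the two differ with probability at most $2\delta$.

Consider a minimization call with answer $w_0\in K$. There is a subgradient $g$ of $F$ at $w_0$ such that the convex set $\mathcal C=\{w:\langle g,w-w_0\rangle<0\}$ misses $K$. By symmetry, $-\mathcal C$ misses $K$ too. By Lemma 3, neither $v$ nor $-v$ lies in $\mathcal C$, except with probability $2\delta$. In that case $w_0$ also minimizes $F$ over $\mathcal W_B$. We let the oracle of problem $B$ return the reference answer whenever that answer is valid.

Consider now a sampling call. Let $\theta$ be the smallest number with $\mathbb P[F(v)\le\theta]\ge\delta$. Then $F(v)\ge\theta$ except with probability $\delta$. Lemma 3, applied to the convex set $\{F\le\theta\}$, gives
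$$\int e^{-F}\,\mathrm d\mathbb Q_0\ge e^{-\theta}\delta^L/2.$$
The distribution $\mathbb Q_B^F$ is a mixture of $\mathbb Q_0^F$ and the point mass at $v$. When $F(v)\ge\theta$, the weight of the point mass is at most
$$\frac{e^{-D}e^{-\theta}}{(1-e^{-D})\,e^{-\theta}\delta^L/2}\le4e^{-D}\delta^{-L}\le\delta.$$
This gives the coupling.

By a union bound, with probability at least $1-2N\delta=0.9$, the learner has the same output when it uses the oracle of problem $B$ on the same training set $S\sim P_0^n$.

**The output is bad.** Let $W$ be the output of the reference run, and let $x_z=|1+W_z-\bar W|$. Then $\sum_zx_z\ge d$. Since $B$ is independent of $W$, Markov's inequality gives, with probability at least $0.9$,
$$\sum_{z\in B}x_z\le\frac{10}L\sum_zx_z\le\frac12\sum_zx_z.$$
In that case $\mathcal R^B(W)\ge a\alpha/2=4\epsilon$.

Similarly, the number $M$ of training instances in $B$ is at most $10n\alpha/L$ with probability at least $0.9$.

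**Change of measure.** The four events above hold together with probability at least $0.6$. Hence there is a fixed regular $B$ such that, with the oracle of problem $B$ and $S\sim P_0^n$,
$$\mathbb P\big[\mathcal R^B(W)\ge4\epsilon,\ M\le10n\alpha/L\big]\ge0.6.$$
Every training set satisfies $P_B^n(S)\ge L^{-(p-1)M}P_0^n(S)$. The guarantee of the learner on problem $B$ therefore requires
$$\beta\ge0.6\,\exp\Big(-10(p-1)\,n\alpha\,\frac{\log L}L\Big).$$
Since $\log(0.6/\beta)\ge t/2$, the claim follows. ∎

### B. Two auxiliary lemmata

**Lemma 4 (Repetition and validation).** *Suppose that a procedure uses $n_0$ samples and $N_0$ calls, and returns at most $M$ points of $\mathcal W$. Suppose that, with probability at least $1-e^{-t_0}$, one of them satisfies*
$$(1-\gamma)\mathcal R(w)\le(1+\gamma)R+C\Delta.$$
*Let $J=\lceil(t+1)/t_0\rceil$. Then $Jn_0+\alpha^{-1}\lceil t+\log(4JM)\rceil$ samples and $JN_0$ calls suffice for $\mathcal R(W)\le\kappa R+C'\Delta$ with probability $1-\beta$.*

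*Proof.* Run the procedure on $J$ independent samples. All runs fail with probability at most $\beta/2$. Return the candidate with the smallest truncated empirical risk on the remaining data. By Lemma 1, except with probability $\beta/2$, every candidate $w$ has an estimate within $\gamma\mathcal R(w)+10\Delta$ of its risk. It remains to note that $((1+\gamma)/(1-\gamma))^2\le\kappa$. ∎

**Lemma 5 (Statistical lower bound).** *For any number of calls, $n^\star\ge c\epsilon^{-q}(D+t)$ and $n_d^\star\ge c\epsilon^{-q}(d+t)$.*

*Proof.* For the first claim, take $d=\lfloor D\rfloor$. Let $\mathcal W=[-1,1]^d$, let $\mathbb Q$ be uniform on its vertices, and let $\sigma$ be a uniformly random vertex. Choose $\alpha\le1/2$ so that $\Delta=13\epsilon$.

With probability $\alpha$, an instance is a pair $(z,\sigma_z)$ with $z$ uniform on $\{1,\dots,d\}$, and has loss $\frac s3|w_z-\sigma_z|$. Otherwise it is a dummy with zero loss. Then (1) holds on $2\mathcal W$, and both benchmarks are zero.

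Suppose that at least $d/2$ coordinates are unobserved. Their signs are independent of the output. So with conditional probability at least $1/2$, at least $d/4$ coordinates have $|W_z-\sigma_z|\ge1$, and then $\mathcal R(W)\ge\Delta/12>\epsilon$.

If $n\alpha\le d/4$, at least $d/2$ coordinates are unobserved with probability at least $1/2$, which contradicts $\beta\le1/5$. Also, all coordinates are unobserved with probability at least $e^{-2\alpha n}$, which forces $\beta\ge e^{-2\alpha n}/2$. Hence $n\ge\max\{d,t\}/(4\alpha)$. ∎

### C. Proof of Theorem 1

**Lower bound.** Let $L=\lfloor D/\log(20N)\rfloor-2$. If $L$ is below the constant of Proposition 2, then $\Lambda\le C$ and Lemma 5 suffices. Otherwise $L\asymp\Lambda$. In that case, combine Lemma 5 with Proposition 2 in dimension $\lceil2L^p\log(20N)\rceil=O(D^p)$.

**Upper bound.** Let
$$k=\big\lfloor\min\{D,\tfrac14\log N\}\big\rfloor\ge1,\qquad L=\max\{5,\lceil D/k\rceil\}.$$
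Then $L\asymp\Lambda$ and $D\le kL\le5D$. Take $2k$ blocks of $b=L/\alpha$ samples each. For each union $I$ of $k$ blocks, draw $W_I$ using the convex potential $\lambda\sum_{i\in I}\ell(\cdot,Z_i)$. This takes at most $4^k$ calls.

Let $\rho,\mu,X_i$ be as in Section II. By Lemma 2, except with probability $4^ke^{-kL}$, all the draws satisfy
$$(1-\gamma)\mathcal R(W_I)\le\frac1{|I|}\sum_{i\in I}X_i+18\Delta.\tag{3}$$

Call a block *bad* if its average of the $X_i$ exceeds $(1+\gamma)\mu+75\Delta$. Write $X_i=X_i^-+Y_i$. Then $\mathbb EY_i\le\Delta$ and $\mathbb EY_i^r\le s^{r-p}=s^r\alpha$.

The von Bahr–Esseen inequality [24] states that $\mathbb E|\sum_i\xi_i|^r\le2\sum_i\mathbb E|\xi_i|^r$ for independent centered variables and $1\le r\le2$. Since $b\Delta=sL$, the block average of the $Y_i$ exceeds $65\Delta$ with probability at most
$$\frac{2^{r+1}s^rL}{(64sL)^r}\le\frac{L^{1-r}}{16}.$$
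By Lemma 1, the block average of the $X_i^-$ exceeds $(1+\gamma)\mu+10\Delta$ with probability at most $e^{-L}\le1/(16L)$. So a block is bad with probability at most $L^{1-r}/8$.

If at most $k$ blocks are bad, some union $I$ contains no bad block. By (3), the hypothesis of Lemma 4 then holds with $R=\mathcal R_D$. The failure probability is at most
$$4^ke^{-kL}+4^k(L^{1-r}/8)^k\le L^{-(r-1)k}.$$

Apply Lemma 4 with $n_0=2kL/\alpha$, $M=N_0=4^k$ and $t_0=(r-1)k\log L$. The number of calls is at most $Ct\sqrt N\le N$. The number of samples is at most $C\alpha^{-1}(D+tL/\log L)$. ∎

### D. Proof of Theorem 2

**Lower bound.** Use Lemma 5 and Proposition 2 as above, now with $L=\lfloor(d/(2\log(20N)))^{1/p}\rfloor$ and $D$ large. Proposition 2 applies because $\min_{\mathcal W}\mathcal R\le\mathcal R_D$.

It remains to check the normalization. The body $K$ has inradius $\varrho=A\min\{d^{1/p},d^{1/2}\}\ge2$ and circumradius at most $\sqrt d\,\varrho$. For regular $B$, we have $\|v\|_2\le\sqrt{2Ld}\le d\varrho$. Dividing the coordinates by $\varrho$ gives $\mathbb B\subset\mathcal W_B\subset d\,\mathbb B$.

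**Parameters for the upper bound.** Let $m=\lceil C_1d\log(2d/\alpha)\rceil$ and $n_0=m/\alpha$. Fix an integer $1\le k\le m$, and set
$$L=\Big(\frac mk\Big)^{1/r},\qquad T=C_0\,s\,m^{1/r},\qquad G=\frac{rT}{r-1},\qquad\tau=Gk^{-1/r}.$$
The constant $C_0\ge1$ is fixed in Step 2, and $C_1$ is then taken large. Note that $s\le\tau\le CsL$ and $kL\le m$.

Let $\eta=\Delta/(2dG)$ and $\Gamma=\mathcal W\cap(\eta/\sqrt d)\mathbb Z^d$. For $x\in\mathcal W$, rounding $(1-\eta)x$ to this lattice gives a point of $\Gamma$ within distance $\Delta/G$ of $x$. Moreover, $\log|\Gamma|\le Cd\log(m/\alpha)$.

Let $g(w,z)$ be a measurable choice of subgradient, and define the seminorm
$$\|u\|_w=\big(\mathbb E|\langle g(w,Z),u\rangle|^p\big)^{1/p}.$$
Convexity and non-negativity give $|\langle g(w,z),u\rangle|\le\max\{\ell(w+u,z),\ell(w-u,z)\}$. Hence $\|u\|_w\le2$ for all $w,u\in\mathcal W$. We write $g_i=g(w,Z_i)$ and let $w^\star$ minimize $\mathcal R$ over $\mathcal W$.

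**Step 1: a good event.** We claim that, with probability at least $1-e^{-m/(4L)}$, the following hold for all $w\in\Gamma$ and all $u\in\mathbb R^d$:
$$\frac1{n_0}\sum_i\ell^-(w,Z_i)\ge(1-\gamma)\mathcal R(w)-10\Delta,\tag{4}$$
$$\#\{i:|\langle g_i,u\rangle|>s\|u\|_w\}<9m,\tag{5}$$
$$\frac1{n_0}\sum_i\min\{\ell(w^\star,Z_i),3\tau\}\le(1+\gamma)\mathcal R(w^\star)+C\Delta.\tag{6}$$

By Lemma 1, (4) fails with probability at most $|\Gamma|e^{-m}$.

For (5), we use the relative Vapnik–Chervonenkis inequality [25, Theorem 5.1]. For a class of sets with shatter coefficient $\mathbb S$, it states that
$$\mathbb P\Big[\sup_E\frac{P_n(E)-P(E)}{\sqrt{P_n(E)}}>x\Big]\le4\,\mathbb S(2n)\,e^{-nx^2/4}.$$
For fixed $w$, the sets in (5) are unions of two halfspaces in the variable $g_i$. Each has probability at most $s^{-p}=\alpha$ by Markov's inequality. An empirical frequency of at least $9\alpha$ makes the ratio exceed $2\sqrt\alpha$. So (5) fails with probability at most $4|\Gamma|(2n_0+1)^{2d+2}e^{-m}$.

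For (6), write the summand as $\ell^-(w^\star,Z_i)+Y_i$, where $0\le Y_i\le3\tau$ and $\mathbb EY_i\le\Delta$. Lemma 1 bounds the first part except with probability $e^{-m}$. Since $\mathbb Ee^{Y_i/(3\tau)}\le e^{2\Delta/(3\tau)}$, except with probability $e^{-m/L}$ we have
$$\sum_iY_i\le2n_0\Delta+3\tau m/L\le Cn_0\Delta.$$

For large $C_1$, the total failure probability is at most $e^{-m/2}+e^{-m/L}$. This is at most $e^{-m/(4L)}$, because $m/L\ge m^{1-1/r}\ge3$. We work on the good event from now on.

**Step 2: the filter.** Fix $w\in\Gamma$. For every non-empty set $E$ of at most $k$ indices, use one call to find $u_E\in\mathcal W$ maximizing $\sum_{i\in E}\langle g_i,u\rangle$.

Start with $I=\{1,\dots,n_0\}$. Suppose that some such $E\subset I$ satisfies
$$\sum_{i\in E}\langle g_i,u_E\rangle>G|E|^{1-1/r}.$$
Since $T\sum_{j\le|E|}j^{-1/r}\le G|E|^{1-1/r}$, there is a $j$ such that the $j$ largest summands all exceed $Tj^{-1/r}$. Delete those $j$ indices from $I$. Repeat until no such $E$ remains.

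We claim that fewer than $36m$ indices are deleted. Otherwise, consider the first deleted batches $E_1,\dots,E_h$ whose total size $M$ reaches $36m$. Then $M\le37m$. Let $u_1,\dots,u_h\in\mathcal W$ be the directions that caused these deletions. With independent uniform signs $\sigma_j$, put
$$u=\sum_j\sigma_j|E_j|^{1/r}u_j.$$

For $i\in E_j$, we have $|E_j|^{1/r}\langle g_i,u_j\rangle>T$. Given the other signs, at least one value of $\sigma_j$ therefore makes $|\langle g_i,u\rangle|>T$. So the expected number of these $M$ indices with $|\langle g_i,u\rangle|>T$ is at least $M/2$. It follows that this number is at least $M/4\ge9m$ with probability at least $1/3$.

The space $L_p$ has type $r$ [26, Chapter 9], meaning that $\mathbb E\|\sum_j\sigma_jf_j\|_p\le C(\sum_j\|f_j\|_p^r)^{1/r}$. Thus $\mathbb E\|u\|_w\le Cm^{1/r}$. Choose $C_0$ so that, by Markov's inequality, $s\|u\|_w\le T$ with probability at least $3/4$.

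Some choice of signs satisfies both events, which contradicts (5). This proves the claim.

When the filter stops, every $u\in\mathcal W$ satisfies
$$\max_{i\in I}|\langle g_i,u\rangle|\le G,\qquad\sum_{i\in I}\big[\langle g_i,u\rangle-\tau\big]_+\le k\tau.\tag{7}$$
The first bound is the test for $|E|=1$. For the second, note that any sum over at most $k$ indices of $I$ is at most $Gk^{1-1/r}=k\tau$. So fewer than $k$ terms exceed $\tau$, and their sum is at most $k\tau$.

**Step 3: affine surrogates.** With $I$ the set kept at $w$, define
$$f_w(x)=\frac1{n_0}\sum_{i\in I}\big(\ell^-(w,Z_i)+\langle g_i,x-w\rangle\big).$$
By (7) and $\mathbb B\subset\mathcal W$, its gradient has Euclidean norm at most $G$. Each deleted index contributes at most $s$ to the sum in (4), and $ms/n_0=\Delta$. Hence
$$f_w(w)\ge(1-\gamma)\mathcal R(w)-46\Delta.\tag{8}$$

Now let $u=(w^\star-w)/2\in\mathcal W$. At $x=w^\star$, the $i$-th summand is at most $\ell(w^\star,Z_i)$ by convexity. It is also at most $s+2\langle g_i,u\rangle$. It is therefore at most
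$$\min\{\ell(w^\star,Z_i),3\tau\}+2\big[\langle g_i,u\rangle-\tau\big]_+.$$
Since $k\tau\le CskL\le Cn_0\Delta$, the bounds (6) and (7) give
$$f_w(w^\star)\le(1+\gamma)\mathcal R(w^\star)+C\Delta.\tag{9}$$
Both (8) and (9) hold simultaneously for all $w\in\Gamma$.

**Step 4: descent.** Let $H=\lceil(dG/\Delta)^2\rceil$ and $x_1=0$. For $j=1,\dots,H$, round $x_j$ to $w_j\in\Gamma$ as above. Let $x_{j+1}$ be the projection onto $\mathcal W$ of
$$x_j-\frac d{G\sqrt H}\nabla f_{w_j}.$$
The regret bound for projected gradient descent [27] holds for any sequence of affine functions with gradients bounded by $G$. It gives
$$\frac1H\sum_j\big(f_{w_j}(x_j)-f_{w_j}(w^\star)\big)\le\frac{dG}{\sqrt H}\le\Delta.$$
Also, $|f_{w_j}(x_j)-f_{w_j}(w_j)|\le\Delta$. By (8), (9) and the convexity of $\mathcal R$, the average $W$ of the $w_j$ satisfies
$$(1-\gamma)\mathcal R(W)\le(1+\gamma)\mathcal R(w^\star)+C\Delta.$$

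**Step 5: counting.** Apply Lemma 4 with $M=1$, $t_0=m/(4L)$ and $N_0=H((n_0+1)^k+1)$. The learner uses at most $C\alpha^{-1}(m+tL)$ samples and at most $t(d/\epsilon)^{C_2k}$ calls. Its other work is polynomial in the latter number. Choose
$$k=\min\Big\{m,\Big\lfloor\frac{\log N}{2C_2\log(d/\epsilon)}\Big\rfloor\Big\}\ge1.$$
The number of calls is then at most $t\sqrt N\le N$. Moreover, $m/k\le C(1+d\log^2(d/\epsilon)/\log N)$, which gives the stated sample size. ∎

### E. Proof of Theorem 3

If $\Lambda_d\le C$, use the problem of Lemma 5 in dimension one, placed on the first coordinate. Otherwise, take the construction of Appendix A with $p=2$ and $L=\lfloor\sqrt{d/(2\log(20N))}\rfloor$.

Let $\phi_0$ and $\phi_B$ be the norms with unit balls $K$ and $\mathcal W_B$. Put $H=a(1+4A\sqrt d)$ and
$$\ell_B(w,z)=\max\{\ell(w,z),\,H(\phi_B(w)-1)\}.$$
Define the reference loss $\ell_0$ in the same way from $\phi_0$. These losses are convex and non-negative.

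Let $B$ be regular. All coordinates of points of $\mathcal W_B$ are at most $A\sqrt d$ in absolute value, so $\ell(w,z)\le a(1+2A\sqrt d\,\phi_B(w))$. Outside $2\mathcal W_B$, the second term of the maximum therefore dominates, and the variance is zero. Inside $2\mathcal W_B$, taking the maximum with a constant cannot increase the variance, which is thus at most one under $P_B$.

Consider a query at $w$ in the reference run, and let $y$ be a subgradient of $\phi_0$ at $w$. Then $\langle y,w\rangle=\phi_0(w)$ and $|\langle y,\cdot\rangle|\le1$ on $K$. By Lemma 3, $|\langle y,v\rangle|\le1$ except with probability $2\delta$. In that case $\langle y,\cdot\rangle\le\phi_B\le\phi_0$. So $\phi_B(w)=\phi_0(w)$, and $y$ is also a subgradient of $\phi_B$ at $w$. The reference answer is then valid for $\ell_B$.

Finally, $\ell_B\ge\ell$ everywhere, with equality at $v$. The last two parts of Appendix A therefore apply without change. For regular $B$, the body $\mathcal W_B$ lies in the Euclidean ball of radius $Ad$. Taking this ball as the hypothesis class and rescaling it to $\mathbb B$ completes the proof. ∎
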